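# Beyond Affine SLICE: Classifying Models with Laminar Perturbation Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A SLICE model is a predictor whose centered single-feature perturbation curves form ordered, laminar families. Its functional form is known when the curves interpolate affinely between two boundaries: it is an additive model plus a multi-affine polynomial in univariate functions. We replace the affine assumption by a weaker one, that laminarity survives a change of center, and classify all such continuous models on products of intervals. The features split into independent blocks. Up to additive terms, every block of at least three features has one of four forms: a multi-affine polynomial or its logarithm, a two-piece version of that logarithm, the integral of a one-dimensional flow, or a function of a product. No differentiability is assumed. For models that are laminar at only one center, we deduce a local classification in the $C^2$ case and a dichotomy in the analytic case.

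## 1 Introduction

**Laminar perturbation curves.** A perturbation curve records how a prediction changes when one feature moves away from a reference value, its center, while the other features stay fixed. Plots of these curves (Goldstein et al., 2015) are hard to read when the curves interleave. Anonymous (2026) proposed SLICE models, in which the curves are ordered by construction. To build such models, one needs to know which functions have this property.

**Existing characterization.** Theorem 1 of Anonymous (2026) treats Affine SLICE (A-SLICE), where every curve is an affine combination of two fixed curves. These models are exactly

$$f(x)=\alpha_\emptyset+\sum_i g_i(x_i)+\sum_{|S|\ge2}\alpha_S\prod_{k\in S}u_k(x_k).$$

The general definition of SLICE allows any increasing interpolation rule, and that case is not characterized there.

**Removing the affine assumption.** An A-SLICE plot stays laminar when it is re-centered. We keep this property and let the interpolation rule be unknown and nonlinear. With two features, little structure follows. With three or more interacting features, the orderings belonging to different features constrain each other enough to determine the form of the model.

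**Contributions.** First, we give a necessary and sufficient form for this class (Theorem 1), in which A-SLICE is the zero-curvature member of one of four families. Second, we show that exact perturbation bounds can be read off at the vertices of a box throughout the class. Third, we treat smooth models that are laminar at a single center (Corollary 1).

## 2 Related works

**Multi-affine forms.** The closest result is Theorem 1 of Anonymous (2026). Its functional form also appears in utility theory as Fishburn's diagonal decomposition (Fishburn, 1973; Farquhar, 1975). These results assume affine relations between sections of the function. Our hypothesis prescribes no such relation.

**Additive representations of orders.** Debreu (1960) and Wakker (1989) characterize when an order on a product is additive, and we use their two-factor theorem. Sign-dependent products appear in Krantz et al. (1971), and our product family is of this kind. Root and Sadler (2026) derive separable forms for one player's utility from ordinal axioms. Here one function must order the contexts of all its variables at once, and the resulting orders need not be additive.

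**Curvature and regularity.** Our invariant $\kappa$ is, up to normalization, the one-dimensional cross-curvature of Kim and McCann (2010, Remark 2.6). Its constancy is the equation of Liouville (1853). Lemma 6 is a low-regularity form of the classical fact that a surface with two transverse isometric flows has constant curvature. Gaining smoothness from monotonicity is a standard technique for functional equations; see Járai et al. (2004) for a related equation.

## 3 Center-free SLICE

**Notation.** Let $f$ be continuous on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. We assume that $\mathcal X$ is a *box*, that is, a product of nondegenerate compact intervals. A *context* for feature $i$ is a point $y\in\mathcal X_{-i}$. A polynomial is *multi-affine* if it has degree at most one in each variable. Put

$$L_\kappa(s)=\kappa^{-1}\log(1+\kappa s),\qquad L_0(s)=s,\qquad E_\kappa=L_\kappa^{-1}.$$

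Writing $L_\kappa(s)$ includes the requirement $1+\kappa s>0$.

### 3.1 Laminarity at every center

**Definition 1** (Anonymous, 2026). Feature $i$ is *laminar at* $c\in\mathcal X_i$ if

$$f(t,y)-f(c,y)=l(t)+h(t,r(y))\,w(t) \tag{1}$$

for continuous $l,w,h,r$, where $l(c)=w(c)=0$, $r$ takes values in $[0,1]$, and each $h(t,\cdot)$ is an increasing bijection of $[0,1]$. A *SLICE* has every feature laminar at some center. An *A-SLICE* also has $h(t,r)=r$.

**Definition 2.** A SLICE is *center-free* if every feature is laminar at every center, with $h(t,\cdot)$ unchanged along any interval on which $w$ vanishes.

The functions in (1) may depend on the center. The last clause stops the interpolation rule from switching where it has no visible effect, and it is vacuous if $w$ vanishes on no interval. Every A-SLICE is center-free, since re-centering only shifts $l$ and $w$ by constants.

### 3.2 The classification

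**Definition 3.** A *kernel* is a continuous function on a rectangle whose two partial derivatives exist everywhere, each being continuous and strictly increasing in the other variable.

**Theorem 1.** *A function $f$ is a center-free SLICE if and only if*

$$f(x)=\sum_{i=1}^N g_i(x_i)+\sum_B F_B\big((u_i(x_i))_{i\in B}\big), \tag{2}$$

*where the blocks $B$ are disjoint sets of at least two features, the $g_i$ are continuous, the $u_i$ are continuous and nonconstant, and each $F=F_B$ has the following form on $\prod_{i\in B}u_i(\mathcal X_i)$. If $|B|=2$, then $F$ is a kernel. If $|B|=n\ge3$, then after relabeling $F$ has one of four types.*

1. ***Logarithmic.*** *$F=L_\kappa(P(u))$, with $\kappa\in\mathbb R$ and $P$ multi-affine.*

2. ***Broken logarithmic.*** *$F=L_{\kappa_+}(P)$ where $P\ge0$, and $F=L_{\kappa_-}(P)$ where $P\le0$. Here*
$$P=u_1\cdots u_m\,Q(u_{m+1},\dots,u_n),\qquad 1\le m<n,$$
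*and $Q$ is multi-affine, with $Q\ge0$ and all $\partial_iQ\ge0$.*

3. ***Flow.*** *$F=\Psi(u_1+\dots+u_{n-1},\,u_n)$, where $\Psi$ is a kernel and $\xi=\partial_1\Psi$ is continuous and autonomous. This means that, whenever the terms are defined,*
$$\xi(\sigma,v)=\xi(\sigma',v')\ \Longrightarrow\ \xi(\sigma+t,v)=\xi(\sigma'+t,v').$$

4. ***Product.*** *$F=\Phi(u_1\cdots u_n)$, where the product takes the value $0$, and $\Phi$ is continuous, vanishes at $0$ and is differentiable elsewhere. The function $\theta(s)=s\Phi'(s)$, with $\theta(0)=0$, is continuous and strictly increasing. For every $s$, $\Phi(st)/\Phi(t)\to s$ as $t\to0$ through values where the ratio is defined.*

The proof is in Appendix A. Some consequences and examples follow.

**It extends A-SLICE.** Taking $\kappa=0$ in type 1 gives the A-SLICE form. For general $\kappa$, the perturbation curves are

$$g_i(t)-g_i(c)+L_\kappa\big((u_i(t)-u_i(c))\,r_i\big),\qquad r_i=\frac{\partial_iP}{1+\kappa P}\Big|_{u_i=u_i(c)}.$$

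A non-additive model of this type determines $\kappa$ (Lemma 5), so it is not an A-SLICE when $\kappa\ne0$.

**Examples.**

- Type 1 contains log-sum-exp, and $\log\det(A+\operatorname{diag}u)$ for $A\succ0$ and $u\ge0$.
- Type 2 allows $P=u_1u_2(u_3+u_4)$ with $u_3,u_4\ge0$.
- Type 3 contains every *ridge* $\varphi(\sum_i u_i)$ with $\varphi\in C^1$ and $\varphi'$ strictly monotone. It also contains $\Psi(\sigma,v)=\int_0^\sigma\xi(s,v)\,ds$, where $\partial_s\xi=V(\xi)$, $\xi(0,v)=v$, and $V\in C^1$ may have zeros.
- Type 4 contains $\sinh(u_1\cdots u_n)$.

**Exact bounds.** In the coordinates $u$, the level $r_i$ of a curve is monotone on every coordinate line (Appendix A.2). The two extreme curves therefore occur at vertices of the box. This extends the vertex bounds of Anonymous (2026, Proposition 2) to all center-free models.

### 3.3 A single center

**Corollary 1.** *Let $f$ be a SLICE in the sense of Definition 1.*

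*(a) If $f\in C^2$, every nonempty open subset of $\mathcal X$ contains a box on which $f$ has the form (2), with each block a kernel, a logarithmic model or a ridge.*

*(b) Suppose that $f$ is real-analytic, $N\ge3$, and $f$ is not a sum of functions of two complementary nonempty groups of features. Then either $f=\sum g_i+L_\kappa(P(u))$ on all of $\mathcal X$, with $P$ multi-affine, or every nonempty open subset contains a box on which $f=\sum g_i+\varphi(\sum u_i)$.*

## 4 Discussion and Conclusion

Center-free laminarity permits more than multi-affine interactions, but only a short list of alternatives. The logarithmic family adds one scalar parameter to A-SLICE and keeps closed-form curves and exact bounds.

The result has limits. Necessity uses interval-valued features, so categorical features are not classified. The last clause of Definition 2 is used in the proof. For a single center, Corollary 1 needs smoothness, and we do not give a global classification of merely continuous models. We have not tested the predictive performance of the new families.

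## A Theoretical results

We first restate laminarity as an order condition. We then separate two cases. If a block is a ridge on some sub-box, it has type 3 or 4 (Lemma 8). If it is a ridge on no sub-box and does not have type 3, it has type 1 or 2 (Lemma 10).

We write $F\equiv G$ if $F-G$ is *additive*, that is, a sum of continuous univariate functions. A *change of coordinates* is a homeomorphism of each factor. Types and ridges are understood up to $\equiv$ and changes of coordinates.

We use the following published result.

**Two-factor theorem** (Debreu, 1960; Wakker, 1989, Theorem III.4.1). *Let $r$ be continuous on a rectangle and strictly monotone in each variable, in fixed directions. Suppose it satisfies the hexagon condition:*

$$r(b_1,d_0)=r(b_0,d_1),\quad r(b_2,d_0)=r(b_1,d_1)=r(b_0,d_2)\quad\Longrightarrow\quad r(b_2,d_1)=r(b_1,d_2).$$

*Then some continuous additive function induces the same order as $r$, and it is unique up to a positive affine transformation.*

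### A.1 Ordered functions

For a continuous $F$ on a box $U=\prod U_i$, put

$$M_i(a,b;y,y')=F(b,y')-F(a,y')-F(b,y)+F(a,y).$$

We call $F$ *ordered* if for every $i$ there is a continuous $r_i$ on $U_{-i}$ with the two properties below. An *index for $i$* means a continuous, strictly monotone function of $r_i$.

- **(O)** $\operatorname{sgn}M_i(a,b;y,y')=\operatorname{sgn}(b-a)\operatorname{sgn}(r_i(y')-r_i(y))$.
- **(T)** If $r_i(y_0)\neq r_i(y_1)$, then for every $a$ the ratio $M_i(a,b;y_0,\cdot)/M_i(a,b;y_0,y_1)$ converges pointwise to an index as $b\to a$.

If (T) holds for one such pair $y_0,y_1$, it holds for all. Orderedness is preserved by $\equiv$, negation, changes of coordinates, restriction to a sub-box and freezing of variables. By (O), $F(b,\cdot)-F(a,\cdot)$ is an index whenever $a\ne b$.

We use two facts about derivatives.

- **(D1)** If $\partial_iF(a,\cdot)$ exists and is a continuous, strictly increasing function of $r_i$ for every $a$, then (O) and (T) hold for $i$. This follows from the mean value theorem.
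- **(D2)** If $F$ is ordered and $\partial_iF(a,\cdot)$ exists at two contexts with different values, then it exists at every context and is an index. This follows from (T).

When $r_i$ is nonconstant, the hypothesis of (D2) can be arranged for all $a$. Subtract $F(\cdot,y_0)$ and use $b\mapsto M_i(a_0,b;y_0,y_1)$ as the $i$th coordinate, where $r_i(y_0)<r_i(y_1)$. We call this the *canonical coordinate*.

**Lemma 1** (Reduction). *$f$ is center-free if and only if $f\equiv F((u_i(x_i))_i)$ for continuous $u_i$ and an ordered $F$. Features with constant $u_i$ are omitted from $F$.*

*Proof.* Let $f$ be center-free. Fix $i$ and form $M=M_i$ from $f$. If $M$ vanishes, take $u_i$ constant. Otherwise choose $M(a_0,b_0;y_0,y_1)>0$ and put

$$u_i(t)=M(a_0,t;y_0,y_1),\qquad r_i(y)=M(a_0,b_0;y_0,y).$$

By (1) at center $a$, the nonzero sign patterns $\operatorname{sgn}M(a,b;\cdot,\cdot)$, as $b$ varies, agree up to an overall sign. For every $a$, one of $M(a,a_0;\cdot,\cdot)$ and $M(a,b_0;\cdot,\cdot)$ is nonzero. Using the centers $a$, $a_0$ and $b_0$, we see that every nonzero pattern is, up to sign, that of $M(a_0,b_0;\cdot,\cdot)$. Evaluating at $(y_0,y_1)$ identifies the sign:

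$$\operatorname{sgn}M(a,b;y,y')=\operatorname{sgn}(u_i(b)-u_i(a))\operatorname{sgn}(r_i(y')-r_i(y)).$$

Subtract from $f$ its restrictions to the axes through a fixed point. The remainder depends only on the $u_i(x_i)$. It defines a function $F$ that is continuous by compactness and satisfies (O).

For (T), let $u_i(p)<a<u_i(q)$, say with $p<q$. Put

$$t_1=\sup\{t<q:u_i(t)<a\},\qquad t_2=\inf\{t>t_1:u_i(t)>a\}.$$

Then $u_i=a$ on $[t_1,t_2]$. Values just below $a$ are taken near $t_1$, and values just above $a$ are taken near $t_2$. Use (1) at center $t_1$. The ratio in (T), at $b=u_i(t)\neq a$, is

$$\frac{h(t,r(y))-h(t,r(y_0))}{h(t,r(y_1))-h(t,r(y_0))}.$$

Both one-sided limits therefore exist and are indices. They agree because $w$ vanishes on $[t_1,t_2]$, so that $h(t_1,\cdot)=h(t_2,\cdot)$. At an extreme value $a$, the same argument is needed on one side only.

Conversely, let $F$ be ordered and fix a center $c$. If $r_i$ is constant or $i$ is omitted, take $w=0$ and $h(t,r)=r$. Otherwise rescale $r_i$ onto $[0,1]$, with minimum at $y_0$ and maximum at $y_1$. Let $l$ and $l+w$ be the curves at these two contexts. Let $h$ be the ratio in (T) with $a=u_i(c)$ and $b=u_i(t)$, or its limit when $b=a$. Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly, so $h$ is continuous. Finally, $w(t)=0$ only when $b=a$, so the last clause of Definition 2 holds. □

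### A.2 Edges, sums and triangles

We say that $F$ *splits* if it is a sum of functions of two complementary nonempty groups of variables. **Through A.5, $F$ is ordered, has $n\ge3$ variables and does not split.** In particular, every $r_i$ is nonconstant.

Let $J_i$ be the range of $r_i$. For fixed $a$, write

$$F(t,y)=F(a,y)+\psi_i(t,r_i(y)). \tag{3}$$

The function $\psi_i$ is continuous on $S_i=U_i\times J_i$. It is strictly supermodular, meaning that all its mixed differences over nondegenerate rectangles are positive.

The *$(i,j)$-slice* at $x$ is the function obtained by freezing all other variables. Condition (O), applied to $i$ and to $j$, shows that all its mixed differences have the same sign. If this sign is nonzero, we call $ij$ an *edge at $x$*. The following facts are immediate.

- Being an edge is an open condition that does not depend on $x_i$ or $x_j$.
- On the $j$-line through $x$, $r_i$ is strictly monotone if $ij$ is an edge, and constant otherwise.
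- If $ij$ is an edge, the slice is the restriction of $\psi_i$ to a strip of $S_i$, up to $\equiv$ and a change of coordinates.

**Lemma 2** (Identity principles).

*(a) If $r_i$, with some variables frozen, is constant on a sub-box of the remaining variables, it is constant in those variables everywhere.*

*(b) $F$ splits on no sub-box.*

*(c) Every interior point of $S_i$ equals $(x_i,r_i(x_{-i}))$ for some interior $x$ at which $i$ has an edge.*

*Proof.* (a) Extend along coordinate lines, one variable at a time.

(b) Suppose $F$ splits on $V_C\times V_{C^c}$. For $i\in C$ and $x_C\in V_C$, part (a) shows that $r_i$ is independent of $x_{C^c}$ on all of $U_{C^c}$. So $F$ splits on $V_C\times U_{C^c}$. Repeating this with $C^c$ shows that $F$ splits on $U$.

(c) Let $r$ be interior to $J_i$. By (a), the level set $\{r_i=r\}$ is nowhere dense. Choose interior contexts with $r_i(y^-)<r<r_i(y^+)$ such that no point formed by mixing their coordinates lies on that level set. Move from $y^-$ to $y^+$ one coordinate at a time. One of these segments crosses the level strictly. □

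**Lemma 3** (Dependence on a sum). *Suppose $F\equiv\Psi(\sigma,v)$, where $\sigma=\sum_{j\ne k}x_j$ and $v=x_k$.*

*(a) $F$ has flow type, and each $\xi(\cdot,v)=\partial_1\Psi(\cdot,v)$ is strictly monotone or constant.*

*(b) On an interval of values $v$ for which $\xi(\cdot,v)$ is nonconstant, $\xi(\sigma,v)=\varphi'(\sigma+u_k(v))$, with $\varphi'$ and $u_k$ continuous and strictly monotone.*

*(c) If $F\equiv\varphi(\sum_jx_j)$, then $\varphi\in C^1$ and $\varphi'$ is strictly monotone.*

*Proof.* Take $F=\Psi$, and let $R$ be the range of $\sigma$. Fix $j\ne k$. The function $r_k$ depends only on $\sigma$. It is strictly monotone or constant on each translate of $U_j$ in $R$. These translates overlap, so $r_k$ is strictly monotone on $R$. After reflecting $v$ if necessary, $\Psi$ is strictly supermodular.

Mixed differences in two variables other than $x_k$ are second differences of $\Psi(\cdot,v)$. The same overlap argument shows that each $\Psi(\cdot,v)$ is strictly convex, strictly concave or affine.

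Write $\sigma=a+s$, where $a\in U_j$ and $s$ ranges over an interval $R'$. The hypothesis of (D2) holds for $j$ at every $a$. Indeed, use two values of $s$ if some $\Psi(\cdot,v)$ is not affine, and two values of $v$ otherwise. Thus $\xi(a+s,v)$ exists and is an index for $j$. In particular, $\xi$ is continuous and strictly increasing in $v$. This proves (c). The canonical coordinate for $v$ makes $\Psi$ a kernel.

To prove autonomy, suppose $\xi(\sigma,v)=\xi(\sigma+\delta,v')$ with $0\le\delta<|R'|$. The admissible $\sigma$ are covered by the overlapping intervals $U_j+s$ with $s,s+\delta\in R'$. By the index property, the equality holds everywhere or nowhere on each of them. So it holds for all admissible $\sigma$.

For larger $\delta$, let $\sigma''\in[\sigma,\sigma+\delta]$. Monotonicity of $\xi$ in each variable places the common value between $\xi(\sigma'',v)$ and $\xi(\sigma'',v')$. It therefore equals some $\xi(\sigma'',v'')$, and we can chain small steps. This proves (a).

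For (b), autonomy shows that the inverses of the functions $\xi(\cdot,v)$ differ by constants where their domains overlap. These domains are nondegenerate intervals that move continuously with $v$. Hence one continuous, strictly monotone function $\vartheta$ on their union differs from each inverse by a constant. That is, $\vartheta(\xi(\sigma,v))=\sigma+u_k(v)$. Take $\varphi'=\vartheta^{-1}$. This last step does not need $R$ to be compact. □

**Lemma 4** (Three features). *Freeze all variables except $x_1,x_2,x_3$.*

*(a) If $12$, $13$ and $23$ are edges at an interior point, the function is a ridge near that point.*

*(b) If $12$ and $13$ are edges throughout a box, and $23$ is nowhere an edge there, then $F\equiv u(x_1)\rho(x_2,x_3)$ on it.*

*Proof.* (a) After reflections and possibly negation, all three signs are positive nearby. An *increment* is an ordered pair of values of one variable. For increments $\mathbf a=(a,a')$ of $x_i$ and $\mathbf b=(b,b')$ of $x_j$, write $\mathbf a\approx\mathbf b$ if $r_k(a',b)=r_k(a,b')$, where $k$ is the third variable. An increment with equal endpoints matches exactly the increments with equal endpoints.

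Take nontrivial increments of all three variables. Let $m_{ij}$ be the mixed difference on the $(i,j)$-face through the initial corner of the box they span. Then $\mathbf a\approx\mathbf b$ is equivalent to $m_{ik}=m_{jk}$. Hence *among increments of three different variables, any two matches imply the third.*

Let $\mathbf b,\tilde{\mathbf b}$ be small increments of $x_2$, and let $\mathbf d,\tilde{\mathbf d}$ be small increments of $x_3$. Suppose $\mathbf b\approx\mathbf d$, $\mathbf b\approx\tilde{\mathbf d}$ and $\tilde{\mathbf b}\approx\mathbf d$. By continuity there is an increment $\mathbf a\approx\mathbf b$ of $x_1$. We obtain in turn

$$\mathbf a\approx\mathbf d,\qquad \mathbf a\approx\tilde{\mathbf d},\qquad \mathbf a\approx\tilde{\mathbf b},\qquad \tilde{\mathbf b}\approx\tilde{\mathbf d}.$$

This includes the hexagon condition for $r_1$. So in suitable local coordinates $u_2,u_3$, increments match exactly when their signed lengths agree.

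For a small increment of $x_1$, the matching increments of $x_2$ and $x_3$ are exactly those of one length $\ell(a,a')$. Choose $(b,b')\approx(a',a'')$ and $(b',b'')\approx(a,a')$. Then $r_3(a'',b)=r_3(a',b')=r_3(a,b'')$, so $\ell(a,a'')=\ell(a,a')+\ell(a',a'')$. Thus $\ell(a,a')=u_1(a')-u_1(a)$, with $u_1$ continuous and strictly increasing.

In the coordinates $u$, each $r_i$ is a function of $u_j+u_k$. Therefore $\partial_i(\partial_j-\partial_k)F=0$ in the sense of distributions. The three mixed derivatives equal one positive measure, and every $\partial_j-\partial_k$ annihilates it. That measure is $\varphi''(u_1+u_2+u_3)$ for a convex $\varphi$, and $F\equiv\varphi(u_1+u_2+u_3)$.

(b) Let $a$ be the left endpoint for $x_1$. The function $F(a,\cdot)$ is additive. The functions $F(t,\cdot)-F(a,\cdot)$, for $t>a$, are additive and induce the same order. Apply the uniqueness in the two-factor theorem. □

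### A.3 Curvature

Let $\psi$ be continuous on a rectangle, with $\psi$ or $-\psi$ strictly supermodular. We say that $\psi$ has *curvature $\kappa$* if $\psi\equiv L_\kappa(u(t)\rho(r))$ for continuous $u,\rho$. An interior point is *tame* if this holds near it for some $\kappa$, and *wild* otherwise. To *normalize* $\psi$ at a base point is to subtract the additive function that agrees with it on the two axes through that point.

**Lemma 5** (Constant curvature).

*(a) For any base point, $\psi$ has curvature $\kappa$ if and only if $E_\kappa$ of its normalization has rank one, that is, has the form $u(t)\rho(r)$. The number $\kappa$ is unique.*

*(b) If all interior points are tame, $\psi$ has one curvature on the whole rectangle.*

*(c) Let $\psi$ be normalized at $(0,0)$ and tame at interior points off the axes. Suppose it satisfies (T) at $0$ in each variable for which $0$ is interior. Then $\psi=L_\kappa(u(t)\rho(r))$, where $u,\rho$ are continuous, strictly monotone and vanish at $0$, and $\kappa$ is constant on each quadrant.*

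*(d) A slice of $F$ has no isolated wild point.*

*(e) If $\psi$ is smooth, $\psi_{tr}\neq0$, and $\mathcal K=-(\log|\psi_{tr}|)_{tr}/(2\psi_{tr})$ is constant, then all interior points are tame.*

*Proof.* (a) The normalization of $L_\kappa(u\rho)$ at $(u_0,\rho_0)$ is

$$L_\kappa\left(\frac{u-u_0}{1+\kappa u\rho_0}\cdot\frac{\rho-\rho_0}{1+\kappa u_0\rho}\right).$$

This gives the criterion. If $\kappa'$ also works, write the normalization as $L_\kappa(u\rho)$ and put $G=E_{\kappa'}\circ L_\kappa$. Then $G(u\rho)G(u_1\rho_1)=G(u\rho_1)G(u_1\rho)$. Dividing by $u$ and letting $u\to0$ shows that $G$ is linear on an interval containing $0$. Since $G''(0)=\kappa'-\kappa$, the two numbers agree.

(b) By uniqueness, $\kappa$ is constant on the interior. Suppose $I\times J'$ and $I\times J''$ have curvature $\kappa$ and overlap in a nondegenerate rectangle. Normalize at a point of the overlap. The two rank-one functions share a nonzero column, so their union has rank one. Glue a fine overlapping grid along rows and then along columns. Vanishing of the $2\times2$ minors passes to the boundary by continuity.

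(c) On each closed quadrant $q$, we have $\psi=L_{\kappa_q}(u_q(t)\rho_q(r))$. Recall that $L_\kappa(s)\sim s$ at $0$. If $r=0$ is interior, (T) gives a limit $u(t)$ of $\psi(t,r)/\psi(t_1,r)$ as $r\to0$. Each $u_q$ is proportional to $u$ on its domain. If $r=0$ is an endpoint, define $u$ separately on each side of $t=0$.

In both cases $\psi=L_{\kappa_q}(u(t)\rho_\pm(r))$ for $\pm t\ge0$. If $t=0$ is interior, (T) in $t$ shows that $\rho_-$ is proportional to $\rho_+$. Absorb the factor into $u$ on $t<0$.

(d) Apply (c) near an isolated wild point. The four curvatures agree because a punctured rectangle is connected. So the point is tame, a contradiction.

(e) Normalize at the given point and let $\mathcal K=\kappa$. Then $(\log|\psi_{tr}|+2\kappa\psi)_{tr}=0$. After a smooth change of coordinates, $\psi_{tr}=e^{-2\kappa\psi}$, with zero data on the axes. The function $L_\kappa(tr)$ solves the same problem. The integral equation $\psi=\int_0^t\int_0^re^{-2\kappa\psi}$ has a unique solution near the origin, by contraction. □

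**Lemma 6** (Two ridge structures). *Let $\varphi\in C^1$ have strictly monotone derivative. Let $A,\beta$ be continuous and strictly increasing, with $\varphi(A(s)+\beta(t))\equiv\varphi(s+t)$ on an open rectangle. Then $A,\beta\in C^1$, and $\varphi(s+t)$ is tame wherever $A'(s)\ne\beta'(t)$.*

*Proof.* Put $\sigma=s+t$ and $\omega=A(s)+\beta(t)$. For $s\ne s'$, the map

$$\lambda\mapsto\varphi(A(s')+\lambda)-\varphi(A(s)+\lambda)$$

has nonzero derivative. It sends $\beta(t)$ to $\varphi(s'+t)-\varphi(s+t)$ plus a constant. So $\beta$, and likewise $A$, is locally $C^m$ whenever $\varphi$ is $C^m$ near the corresponding values of $\sigma$ and $\omega$. In particular, both are $C^1$.

Differentiating in $s$ gives

$$\varphi'(s+t')-\varphi'(s+t)=A'(s)\big[\varphi'(A(s)+\beta(t'))-\varphi'(A(s)+\beta(t))\big].$$

Thus $A'\ne0$, and likewise $\beta'\ne0$. Also, $\varphi''(\sigma)$ exists exactly when $\varphi''(\omega)$ does, and then

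$$\varphi''(\sigma)=A'(s)\beta'(t)\varphi''(\omega). \tag{4}$$

Near a point with $A'\ne\beta'$, the pair $(\sigma,\omega)$ is a coordinate system. By Lebesgue's theorem on monotone functions, we can fix a nearby $\omega$ at which $\varphi''$ exists. Let $\sigma$ vary in (4). This shows that $\varphi''$ exists at all nearby $\sigma$. It is nonzero there, since otherwise $\varphi'$ would be constant on an interval. It is $C^{m-1}$ whenever $A$ and $\beta$ are $C^m$.

The same holds with $\sigma$ and $\omega$ exchanged, so by induction all the functions are smooth near the point. The quantity $\mathcal K$ is invariant under $\equiv$ and smooth changes of coordinates. It is therefore a function of $\sigma$ alone and also of $\omega$ alone. Hence it is constant, and Lemma 5(e) applies. □

An edge $ij$ at an interior point $x$ is *wild* if its slice is wild at $(x_i,x_j)$. Equivalently, $(x_i,r_i(x_{-i}))$ is a wild point of $S_i$. Thus edges sharing a vertex are all wild or all tame. A *ridge box* is a sub-box on which $F$ is a ridge in all $n$ variables.

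**Lemma 7** (Wild triangles). *If three wild edges form a triangle at an interior point, then $F$ has a ridge box.*

*Proof.* Choose such a point $x$ and triangle $ijk$ so that $i$ has as many neighbors as possible. Let $z=x_{-ij}$. By Lemmas 4(a) and 3(c), the slice at $z$ is $\equiv\varphi(s+t)$ in local coordinates $s=u_i$ and $t=u_j$ that vanish at $x$. Here $\varphi\in C^1$ and $\varphi'$ is strictly monotone. The wild set is $\{s+t\in Z\}$ for a closed set $Z\ni0$.

We may assume that either $Z$ contains no interval near $0$, or $0$ is interior to $Z$. Indeed, a small move of $x_i$ preserves the triangle and the neighbors of $i$.

For $z'$ near $z$, define $\alpha,\beta$ near $0$ by

$$r_j(s,z')=r_j(\alpha(s),z),\qquad r_i(t,z')=r_i(\beta(t),z).$$

These maps are increasing, depend continuously on $z'$, and are the identity at $z'=z$. By (3), the slice at $z'$ is $\equiv\varphi(\alpha(s)+t)$ and also $\equiv\varphi(s+\beta(t))$. With $A=\alpha^{-1}$, we get

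$$\varphi(A(s)+\beta(t))\equiv\varphi(s+t).$$

In particular, $(A,\beta)$ preserves wildness. We claim that locally

$$\alpha(s)=s+\tau(z'),\qquad \beta(t)=t+\tau(z'). \tag{5}$$

*First case: $Z$ contains no interval near $0$.* The function $A(s)+\beta(-s)$ is continuous in $(s,z')$ and takes values in $Z$, so it is zero. Put $d=A(s)-A(0)$. Comparing mixed differences on the rectangle with opposite corners $(0,0)$ and $(s,-s)$ gives $\varphi(d)+\varphi(-d)=\varphi(s)+\varphi(-s)$. Strict convexity or concavity gives $d=s$, which proves (5).

*Second case: $0$ is interior to $Z$.* Lemma 6 gives $A'(s)=\beta'(t)$ for all small $s,t$. Thus $A(s)+\beta(t)=\lambda(s+t)+\mu$, and $\varphi(\lambda\sigma+\mu)-\varphi(\sigma)$ is affine in $\sigma$.

Suppose $(\lambda,\mu)\ne(1,0)$ along a sequence $z'\to z$. Divide by $|(\lambda-1,\mu)|$ and pass to a subsequential limit. Then $(a\sigma+b)\varphi'(\sigma)$ is affine for some $(a,b)\ne(0,0)$. On a subinterval of $Z$, this gives $\varphi''=C/(a\sigma+b)^2$ with $C\neq0$, so $\mathcal K=-a^2/C$. That contradicts Lemma 5(e). Hence (5) holds here too.

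Reparametrize $r_i$ locally so that $r_i(t,z)=t$. Then $r_i=u_j+\tau(z')$. By (5), up to functions of $s$ alone or $t$ alone, the increments

$$F(s,t,z')-F(0,t,z')\quad\text{and}\quad F(0,t,z')-F(0,0,z')$$

are $\varphi(s+t+\tau)-\varphi(t+\tau)$ and $\varphi(t+\tau)-\varphi(\tau)$. Adding them gives

$$F\equiv\varphi(u_i+r_i)+G(x_{-ij}). \tag{6}$$

Let $l\ne j$ be another neighbor of $i$ at $x$. Use the restriction of $\tau$ to the $l$-line through $x$ as a coordinate $u_l$. By (6), the $(i,l)$-slice is $\equiv\varphi(u_i+u_l)$, with the same $\varphi$ and $Z$. The preceding argument applies to it. So $r_i-u_l$ is independent of $x_l$, and (6) holds with $l$ in place of $j$.

Let $C$ consist of $i$ and its neighbors. We have shown that near $x$,

$$F\equiv\varphi\Big(\sum_{l\in C}u_l+\tau_0(x_{C^c})\Big)+G_0(x_{C^c}).$$

Suppose $\tau_0$ is constant on no neighborhood of $x$. Then $i$ has a neighbor outside $C$ at points arbitrarily near $x$. Adjust $x_i$ so that the argument of $\varphi$ is again zero. This gives a wild triangle in which $i$ has more neighbors, a contradiction. So $\tau_0$ is locally constant, and Lemma 2(b) forces $C^c=\emptyset$. □

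### A.4 Models with a ridge box

**Lemma 8** (Extension of a ridge). *If $F$ has a ridge box, it has flow type or product type.*

*Proof.* *Step 1: enlarge the box.* Suppose $F\equiv\varphi(\sum u_j)$ on a product of intervals $V$, not necessarily closed. Fix $k$. On $V_{-k}$, $r_k$ depends only on $\sigma=\sum_{j\ne k}u_j$. So (3) gives $F\equiv\Psi(\sigma,v)$ on $V_{-k}\times U_k$. Lemma 3(a) applies on every compact sub-box.

Replace $V_k$ by the component of $\{v:\xi(\cdot,v)\text{ is nonconstant}\}$ that contains it. This component is relatively open in $U_k$. By Lemma 3(b), $F$ is a ridge on the enlarged product, with the same $u_j$ for $j\ne k$.

At an endpoint $e_k\notin V_k$, the function $\xi(\cdot,e_k)$ is constant. Hence $u_k\to\pm\infty$ there, because a finite limit would make $\xi(\cdot,e_k)$ a translate of $\varphi'$.

Do this for $k=1,\dots,n$ in turn. If $V_j=U_j$ for all but at most one $j$, Lemma 3 gives flow type on $U$. Assume from now on that at least two of the $u_j$ are unbounded.

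*Step 2: pass to a product.* We cannot have $u_k\to-\infty$ and $u_l\to+\infty$ with $k\ne l$. Otherwise we could approach that corner with $u_k+u_l$ equal to any constant, and a third feature's index would have no limit.

After a common change of sign, all $u_j$ are therefore bounded above. Reflect and shift so that each is increasing with maximum $0$. Then $V_j$ is either $U_j$ or $(e_j,\max U_j]$. Put $p_j=e^{u_j}$, with $p_j(e_j)=0$.

Increments of $F$ in $x_i$ converge as another variable $x_k$ tends to $e_k$. So $\varphi'(-\infty)$ is finite. Subtract a linear function from $\varphi$ to make it zero, and write $F=\Phi(\prod p_j)+\sum g_j$ on $V$. The limiting increments are now those of $g_i$, so $g_i$ extends continuously to $\overline V_i$. There are two choices of $k$, so this covers every $i$. Hence $\Phi$ extends continuously to $[0,1]$. It is strictly monotone, and we normalize $\Phi(0)=0$.

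By (T) at some $e_k$, $\Phi(bq)/\Phi(b)$ converges as $b\to0$ to a continuous, strictly increasing function of $q\in[0,1]$. This limit is multiplicative, so it is $q^\gamma$ with $\gamma>0$. Replace every $p_j$ by $p_j^\gamma$, adjusting $\Phi$ accordingly. The odd extension $\Phi^*$ of $\Phi$ then satisfies

$$\Phi^*(bq)/\Phi^*(b)\to q\quad\text{as }b\to0,\text{ for every real }q. \tag{7}$$

*Step 3: cross a zero.* We enlarge one factor at a time, starting from $W=\overline V$. The inductive hypothesis is that $F\equiv\Phi(\prod p_j)$ on $W$, with each $p_j$ continuous and strictly increasing, and $\Phi\sim\Phi^*$ at $0$.

Take $k$ with $W_k=[e_k,\max U_k]\ne U_k$. Put $q=\prod_{j\ne k}p_j$. By (3), after subtracting an additive function,

$$F=\Psi(t,q)\ \text{ on }U_k\times W_{-k},\qquad \Psi(t,0)=0,\qquad \Psi(t,q)=\Phi(p_k(t)q)\ \text{ for }t\in W_k.$$

Choose $l\ne k$ such that $p_l$ has a zero, and such that it changes sign if that is possible. Write $q=aq'$ with $a=p_l$. By (T) for $l$, the ratio $\Psi(t,aq')/\Phi(a)$ converges as $a\to0$ to an index $\rho(t,q')$.

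For $q'\ne0$, (7) gives $\Psi(t,aq')/\Phi(aq')\to\rho(t,q')/q'$. By the choice of $l$, $aq'$ runs through all small nonzero values of $q$. So

$$p_k(t):=\lim_{q\to0}\Psi(t,q)/\Phi(q)$$

exists, and $\rho(t,q')=p_k(t)q'$. This extends $p_k$ to $U_k$. The extension is continuous and strictly increasing, since it is an index restricted to a line.

Now $F$ is a function of $(p_k,\prod_{j\ne k}p_j)$ and also of $(p_l,\prod_{j\ne l}p_j)$. Consider an orthant $O$ of $U_k\times W_{-k}$, on which each $p_j$ has a fixed nonzero sign. In the coordinates $\log|p_j|$, these two invariances span all directions with zero sum, because $n\ge3$. Level sets of the sum are convex, so $F=\Phi_O(\prod p_j)$ on $O$.

The definition of $p_k$ and (7) give $\Phi_O\sim\Phi^*$ at $0$. By Lemma 3(c), $\theta_O(s)=s\Phi_O'(s)$ is continuous and strictly monotone. It tends to $0$ at $0$ because $\Phi_O$ is bounded, and it has the sign of $\Phi^*$.

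*Step 4: match the orthants.* Let $O,O'$ have the same sign of the product. First suppose they also have the same sign of some $p_i$. The ranges of $\theta_O$ and $\theta_{O'}$ are nested, say with the first inside the second. Put $\chi=\theta_{O'}^{-1}\circ\theta_O$.

At $p_i=a$, the derivative $a\,\partial F/\partial p_i$ equals $\theta_O(aq)$ on contexts from $O$ and $\theta_{O'}(a\tilde q)$ on contexts from $O'$. Here $q$ and $\tilde q$ denote the products of the other coordinates. By (D2), this derivative is an index.

For each $q$, we can match the two values at the $a$ of largest modulus. They then match for every $a$ of that sign. Thus $\chi(aq)=a\tilde q(q)$, so $\chi(s)/s$ is constant on overlapping intervals. Hence $\chi(s)=\lambda s$. Integration gives $\Phi_O(s)=\Phi_{O'}(\lambda s)$, and (7) forces $\lambda=1$.

If $O,O'$ differ in every sign, then $n$ is even and at least $4$. Flip two signs of $O$ to get $O''$, and let $O'''$ be its opposite. The maxima $m_O=\max_O|\prod p_j|$ satisfy $m_{O''}m_{O'''}=m_Om_{O'}$. So one of $O'',O'''$ has maximum at least $\min(m_O,m_{O'})$, and we compare through it.

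The $\Phi_O$ therefore agree on their common domains. This completes the induction. The final $\theta$ is continuous and strictly monotone; if no factor needed enlarging, this follows from Step 2. Replacing $p_1$ by $-p_1$ if necessary makes $\theta$ increasing. So $F$ has product type. □

### A.5 Models without a ridge box

In this subsection, $F$ has no ridge box and does not have flow type. A *wall* of feature $k$ is a hyperplane $x_k=e$ on which $F$ is additive.

Each feature has at most one wall. Indeed, two walls would give an additive index $F(e',\cdot)-F(e,\cdot)=\sum_{j\ne k}u_j$, and (3) would give $F\equiv\Psi(\sum u_j,x_k)$. Each $u_j$ is strictly monotone or constant, and none is constant because $F$ does not split. Lemma 3 would then give flow type.

**Lemma 9** (Wild edges lie on walls). *If $ij$ is a wild edge at an interior point $x$, then $x$ lies on a wall of $i$ or of $j$.*

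*Proof.* *Step 1: tame points are dense in every $S_i$.* Edges are open conditions, so the edge graph is locally constant on a dense open set. There it is connected, by Lemma 2(b). Each edge then lies in a triangle or in an induced path on three vertices. It is tame by Lemma 7 in the first case and by Lemma 4(b) in the second. The map $x\mapsto(x_i,r_i(x_{-i}))$ is continuous and onto $S_i$, which gives density.

*Step 2: if $ij$ is wild at $x$ and $j$ has another neighbor $k$, then $x$ lies on a wall of $j$.* By Lemma 7, $ik$ is not an edge. A small move of $x_k$ therefore fixes $(x_i,r_i)$ and keeps $ij$ wild, while $r_j$ sweeps out a neighborhood of its value. So every edge at $j$ is wild at $(x_j,y)$, for all $y$ near $x_{-j}$.

Suppose that at such a point a neighbor $l$ of $j$ has a neighbor $m\ne j$. Varying $y_l$ and $y_m$ produces an open set of wild points in $S_l$. This contradicts Step 1.

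Now choose a box $Y$ of such $y$ on which the neighbor set $C$ of $j$ is constant. For $m\notin C\cup\{j\}$, increments in $x_m$ on $U_j\times Y$ do not depend on the $j$th variable. At the value $x_j$, they do not depend on $x_C$. So $F$ splits on $U_j\times Y$ unless $C$ contains every feature other than $j$.

Thus each $r_l(x_j,\cdot)$, for $l\ne j$, is constant on a sub-box. By Lemma 2(a), it is constant everywhere. Hence $F(x_j,\cdot)$ is additive.

*Step 3: the remaining case.* Suppose $x$ lies on no wall of $i$ or $j$. Choose a small box $D$ around $x$ that avoids these walls and on which $ij$ is an edge. By Step 2, wherever $ij$ is wild in $D$, neither endpoint has another neighbor.

Let $(s,t)$ be a nearby wild point of the slice through $x$. Changing the remaining variables $z$ one at a time preserves $r_i$, $r_j$ and wildness. So $r_i(t,z)$ and $r_j(s,z)$ are independent of $z$ on $D$.

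By Lemma 5(d), there are two such points $(s,t)\ne(s',t')$. By symmetry, assume $t\ne t'$. The function $F(x_i,t',z)-F(x_i,t,z)$ is an index for $j$. Its increments in $x_i$ do not depend on $z$, and neither does its value at $x_i=s$. So $r_j$ is independent of $z$ on $D$.

Increments of $F$ in $z$ are therefore independent of $x_j$. At $x_j=t$, they are independent of $x_i$. Thus $F$ splits on $D$, contradicting Lemma 2(b). □

**Lemma 10** (The logarithmic forms). *$F$ has type 1 or type 2.*

*Proof.* Let $\Omega$ be the set of features with a wall at an interior value. Choose $x^0$ on all these walls. If $\Omega=\{k\}$, choose $x^0_{-k}$ to minimize $r_k$.

Subtract an additive function so that $F$ vanishes on the axes through $x^0$, and hence on these walls. Shift each $r_i$ to vanish at $x^0$, and take $a=x_i^0$ in (3). Then $\psi_i$ is normalized at $(x_i^0,0)$, and $r_i=0$ on the wall of every $j\in\Omega\setminus\{i\}$.

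By Lemmas 2(c) and 9, every wild point of $S_i$ lies on $r=0$ or, if $i\in\Omega$, on $t=x_i^0$. The function $\psi_i$ satisfies (T) in $t$. If $0$ is interior to $J_i$, it satisfies (T) in $r$ there, by using a slice from Lemma 2(c). Lemma 5(c) gives

$$\psi_i(t,r)=L_\kappa(u_i(t)\rho_i(r)), \tag{8}$$

where $u_i,\rho_i$ are increasing and vanish at the base point, and $\kappa$ depends only on the quadrant.

The walls cut $U$ into boxes $O$. Apply Lemma 2(c) to $F|_O$, and then Lemmas 9 and 5(b). The image of $O$ in each $S_i$ has one curvature. Features joined by an edge in $O$ have the same curvature, and $F|_O$ does not split. So there is a single number $\kappa_O$, and (8) holds on the image of $O$ with $\kappa=\kappa_O$ for every $i$.

Define $P=E_{\kappa_O}(F)$ on $O$. This is consistent because $F=0$ on the walls. For $i\in\Omega$, (8) gives $P=u_i\rho_i(r_i)$. For $i\notin\Omega$, each $i$-line lies in one box $O$, and

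$$P(t,y)=P(x_i^0,y)+\big(1+\kappa_OP(x_i^0,y)\big)\,u_i(t)\,\rho_i(r_i(y)). \tag{9}$$

Thus $P$ is affine in each $u_i$, and interpolation in one variable at a time shows that it is multi-affine. Since it vanishes on the walls, $P=\pi Q$, where $\pi=\prod_{k\in\Omega}u_k$ and $Q$ involves only the other variables. Also, $\operatorname{sgn}\partial_iP=\operatorname{sgn}r_i$.

If all $\kappa_O$ agree, $F$ has type 1. Suppose they do not. Then $\Omega\ne\emptyset$. Some feature lies outside $\Omega$, since otherwise $F$ would be a ridge in the $\log|u_i|$ on a sub-box.

For $i\notin\Omega$, curvature on $S_i$ depends only on the sign of $r$. So $\kappa_O$ is determined by $\operatorname{sgn}(\pi\,\partial_iQ)$ wherever this is nonzero. Fixing a point with $\partial_iQ\ne0$ shows that $\kappa_O$ is a function of $\operatorname{sgn}\pi$. This function is nonconstant, so $\partial_iQ$ cannot take both signs.

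If $|\Omega|=1$, the choice of $x^0$ gives $Q\ge0$. If $|\Omega|\ge2$, fix $k\in\Omega$. Where $u_k>0$, the curvature is determined by $\operatorname{sgn}r_k=\operatorname{sgn}(\pi Q)$, and $\pi$ takes both signs there. So $Q$ cannot take both signs either.

Change the sign of one $u_k$ with $k\in\Omega$, if necessary, to get $Q\ge0$. Then change signs outside $\Omega$ to get all $\partial_iQ\ge0$. This is type 2. □

### A.6 Proof of the theorem

*Necessity.* Apply Lemma 1 and split $F$ into blocks that do not split further. Each block is ordered, and single variables are absorbed into the $g_i$. A block of two variables is strictly supermodular after a reflection, and canonical coordinates make it a kernel. A larger block has one of the four types by Lemmas 8 and 10.

*Sufficiency.* A sum of ordered functions of disjoint variables is ordered. By Lemma 1, it remains to check each block. Kernels satisfy (D1).

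*Type 1.* Fix $a\in U_i$ and put $r_i=\partial_iP/(1+\kappa P|_{u_i=a})$. Then

$$\partial_iF=\frac{r_i}{1+\kappa(u_i-a)r_i}.$$

The denominator is positive, so this is continuous and strictly increasing in $r_i$. Apply (D1).

*Type 2.* For $i\le m$, put $r_i=\partial_iP$. Then $\partial_iF=r_i/(1+\kappa_\pm u_ir_i)$, where the subscript is the sign of $u_ir_i$. For $i>m$, use the formulas for type 1 with $\kappa_\pm$ chosen by the sign of $u_1\cdots u_m$. This is valid because $Q\ge0$. Since $\partial_iQ\ge0$, that sign equals the sign of $r_i$ unless $r_i=0$. In both cases $r_i$ is continuous and (D1) applies.

*Type 3.* For $i=n$, apply (D1) with $r_n=\sum_{j<n}u_j$. For $i<n$, fix $a\in U_i$, let $s$ be the sum of the other $u_j$ with $j<n$, and put $r_i=\xi(a+s,u_n)$. By autonomy, $\partial_iF=\xi(u_i+s,u_n)$ is an injective function of $r_i$ for each $u_i$. This function is continuous by compactness, and it is the identity when $u_i=a$. By continuity in $u_i$, it is always increasing. Apply (D1).

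*Type 4.* Put $r_i=\prod_{j\ne i}u_j$. For $u_i\ne0$, $\partial_iF=\theta(u_ir_i)/u_i$ is continuous and strictly increasing in $r_i$. The mean value theorem on each side of $0$ gives (O), and the derivative gives (T) away from $0$. At $0$, (T) follows from $\Phi(br)/\Phi(br')\to r/r'$. □

### A.7 Proof of the corollary

(a) By (1), $\partial_if(t,y)$ depends on $y$ only through $r(y)$. Any nonempty open set contains a box on which each mixed derivative $\partial_i\partial_jf$, $i\ne j$, is identically zero or nowhere zero. Fix an interior point of that box.

If $\partial_i\partial_jf\ne0$ for some $j$, then $r$ is injective along the $j$-segment through the point. Its image is a neighborhood of the value of $r$ there. On that neighborhood, $\partial_if(t,\cdot)$ is a continuous, strictly monotone function of $r$, in a direction independent of $t$. If there is no such $j$, take $r_i$ constant. By (D1), $f$ is ordered on a smaller box, and Theorem 1 applies.

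On a further sub-box, type 2 becomes type 1, and type 4 becomes a ridge. Type 3 contains a ridge box by Lemma 3(b), unless every $\xi(\cdot,v)$ is constant. In that case $F\equiv\sigma\,\xi(v)$, which is type 1 with $\kappa=0$.

(b) By analytic continuation of the mixed derivatives, $f$ splits on no sub-box. So each box in (a) carries a single block containing all features. If every such block is a ridge, we are done.

Otherwise $f$ is logarithmic on some box, with parameter $\kappa$. Subtract an additive function so that $f$ vanishes on the axes through a point $x^0$ of that box. By Lemma 5(a), the function

$$(t,y)\mapsto E_\kappa\big(f(t,y)-f(x_i^0,y)\big)$$

has rank one there. Its $2\times2$ minors are analytic, so it has the form $u_i(t)\rho_i(y)$ on all of $\mathcal X$. As in (9), $E_\kappa(f)$ is affine in each $u_i$, and hence multi-affine. □
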